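\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of recursive feasibility and convergence\\
for velocity form MPC of a class of RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravasio, Abdulaziz, Farina and Ballarino proposed a nonlinear model predictive
controller for recurrent neural networks (RNNs) written in velocity form. Their
main theorem concerns the nominal plant under state feedback, with terminal
ingredients that pass their design conditions. It states that an initially
feasible controller remains feasible, respects the constraints and drives the
output to the set-point. We give a short, self-contained proof. Its core is one
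application of the intermediate value theorem, which yields the invariance of
the terminal set and the decrease of the terminal cost together. The plant only
needs bounded $C^1$ activations with slopes in $(0,1]$ and the original rank
condition on its algebraic loop. The rank condition on the system matrix and the
inversion of the velocity coordinates are no longer needed.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear model predictive control; recurrent neural
networks; linear matrix inequalities; tracking.

\section{Introduction}

The velocity form turns set-point tracking into regulation. Its state consists
of the state increment and the tracking error, so the target is the origin and
no steady state has to be computed. The idea is well established for linear
model predictive control (MPC), see, e.g., \cite{BFS}. Ravasio, Abdulaziz, Farina
and Ballarino \cite{RAFB} carried it over to a class of deep recurrent neural
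networks (RNNs), with terminal ingredients obtained from linear matrix
inequalities (LMIs). Their main result, \cite[Theorem~2]{RAFB}, asserts recursive
feasibility, constraint satisfaction and convergence of the output.

The difficulty lies in the terminal set. The LMI makes the terminal cost decrease
provided that the inputs of the activation functions stay in a box, and the design
places them in that box provided that the \emph{next} velocity state is in the
terminal set. Related schemes do not meet this difficulty. In \cite{RLFB} the
equilibrium is known, and an ellipsoid around it bounds the current activation
inputs directly. The decentralised scheme of \cite{RFB} uses known equilibria and
global Lipschitz bounds. For general velocity models, de Jong and Lazar \cite{JL}
take terminal invariance and decrease as an assumption.

The only proof of \cite[Theorem~2]{RAFB} known to us is the original one. It
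goes through a sector lemma derived from \cite{RLFB}, a bijection between plant
and velocity variables, three uses of the implicit function theorem and the
block-matrix computations of a separate stability theorem. Its invariance step is
also incomplete in the regional case: it shows that staying in the box and staying
in the terminal set imply each other, and then concludes that both hold.

In this paper we move gradually from the previous state--input pair to the next
one. Along this path the velocity state is a convex combination of its initial
value and a candidate successor. The cost of the candidate starts below the
initial cost and can never equal it, so it ends below it. This gives:\\
\emph{(i)} a complete proof of \cite[Theorem~2]{RAFB}, global and regional cases
together, from two short lemmas and elementary calculus;\\
\emph{(ii)} weaker hypotheses, since Assumptions~2 and~4-\emph{(ii)} of
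\cite{RAFB} and the sigmoidal shape of the activations are not used.\\
Like the original, the theorem assumes the nominal plant, a measured state,
terminal ingredients that pass the design conditions, and initial feasibility.

The controller and its design conditions are due to \cite{RAFB}, and the
individual tools are classical. Averaged Jacobians are used for velocity forms in
\cite{KWT}. Lemma~\ref{lem:loop} is a variant of results on nonlinear networks
\cite{SW}, and condition (T1) below is the usual test for algebraic loops
\cite{Grimm,RWM}. Continuation in a parameter is familiar from \cite{MR}, and the
final shifting argument is the standard one \cite{Mayne}. What we add is the path
and its use in Lemma~\ref{lem:terminal}.

Section~\ref{sec:problem} describes the plant and its velocity form.
Section~\ref{sec:mpc} recalls the controller and states the results, and
Section~\ref{sec:conclusions} concludes. The Appendix contains the proofs.

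\smallskip\noindent\textbf{Notation.}
We write $\norm{\xi}_Q^2=\xi^\top Q\xi$, and $(a,b)$ for stacked column vectors.
The sets $\mathbb S_+$ and $\mathbb D_+$ contain the symmetric and the diagonal
positive definite matrices, of the size required by the context. A square matrix
$H$ belongs to $\mathbb B$ if $I-\Theta H$ is invertible for every
$\Theta\in\mathbb D_+$ with $\Theta\preceq I$. The Jacobian of $\sigma$ is
$D\sigma$, and $\star$ denotes a block determined by symmetry.

\section{Problem statement}\label{sec:problem}

\subsection{Plant model and control goals}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+B_ss(k),\qquad
s(k)=\sigma\big(\tilde Ax(k)+\tilde Bu(k)+\tilde B_ss(k)\big),
\end{equation}
with output $y(k)=Cx(k)$. Here $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $s\in\R^\nu$,
and $\sigma=(\sigma_1,\dots,\sigma_\nu)$ acts componentwise. The goal is
$y(k)\to\bar y$, subject to $u(k)\in\mathbb U$ and $y(k)\in\mathbb Y$.

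\begin{ass}\label{ass:sets}
The sets $\mathbb U$ and $\mathbb Y$ are closed.
\end{ass}
\begin{ass}\label{ass:sigma}
Each $\sigma_i$ is bounded and continuously differentiable, with
$0<\sigma_i'\le1$.
\end{ass}
\begin{ass}\label{ass:loop}
$\tilde B_s\in\mathbb B$.
\end{ass}
These are implied by Assumptions~1, 3 and~4-\emph{(i)} of \cite{RAFB},
respectively.

\subsection{Slopes and algebraic loops}

For $v,v'\in\R^\nu$, let $\Theta(v,v')=\int_0^1D\sigma((1-r)v+rv')\,dr$. This
diagonal matrix is continuous in $(v,v')$, and
\begin{equation}\label{eq:slope}
\sigma(v')-\sigma(v)=\Theta(v,v')(v'-v),\qquad 0\prec\Theta(v,v')\preceq I.
\end{equation}
The next lemma serves both the plant and the auxiliary control law.

\begin{lemma}\label{lem:loop}
Let Assumption~\ref{ass:sigma} hold and let $H\in\mathbb B$. For every
$a\in\R^\nu$, the equation $s=\sigma(a+Hs)$ has exactly one solution, and this
solution is continuous in $a$.
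\end{lemma}

Hence each pair $z=(x,u)$ determines an activation $f_s(z)$ through
\eqref{eq:plant}. The corresponding activation input and next state are
\[
f_v(z)=\tilde Ax+\tilde Bu+\tilde B_sf_s(z),\qquad
f(z)=Ax+Bu+B_sf_s(z),
\]
and all three maps are continuous.

\subsection{The velocity form}

Define
\[
\Xi(z)=\begin{bmatrix}f(z)-x\\Cf(z)-\bar y\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A&0\\CA&I\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\CB\end{bmatrix},\quad
\mathcal B_s=\begin{bmatrix}B_s\\CB_s\end{bmatrix}.
\]
Along a trajectory, the velocity state $\xi(k)=(x(k)-x(k-1),\,y(k)-\bar y)$ equals
$\Xi(z(k-1))$. As in \cite{RAFB}, the plant equations are understood to hold from
$k=-1$, i.e., $x(0)=f(z(-1))$.

We need one identity. Write $\Xi(z)=\xi=(\Delta x,\epsilon)$. Suppose that
$z'=z+t(\Delta x,\delta)$ and $f_s(z')=f_s(z)+tw$, with $t\in[0,1]$. Then
$f(z')=f(z)+t(A\Delta x+B\delta+B_sw)$, and so
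\begin{equation}\label{eq:identity}
\Xi(z')=(1-t)\,\xi+t\,(\mathcal A\xi+\mathcal B\delta+\mathcal B_sw).
\end{equation}
For $t=1$ we have $z'=(f(z),u+\delta)$, and \eqref{eq:identity} is the velocity
form of \cite{RAFB}.

\section{MPC control design}\label{sec:mpc}

\subsection{The optimal control problem}

Fix $N\ge1$, $Q,R,P\in\mathbb S_+$ and $\gamma>0$, and set
\[
\ell(\xi,\delta)=\norm{\xi}_Q^2+\norm{\delta}_R^2,\qquad
V(\xi)=\norm{\xi}_P^2,\qquad
\mathbb E=\{\xi:V(\xi)\le\gamma\}.
\]
At time $k$, starting from the measured $\xi(k)$, the controller solves
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{\Delta u(k),\dots,\Delta u(k+N-1)}\quad
&\sum_{j=k}^{k+N-1}\ell(\xi(j),\Delta u(j))+V(\xi(k+N))\\
\text{subject to}\quad
&\xi(j+1)=\mathcal A\xi(j)+\mathcal B\Delta u(j)+\mathcal B_s\Delta s(j),\\
&u(j)\in\mathbb U,\quad Cx(j)\in\mathbb Y,\qquad j=k,\dots,k+N-1,\\
&\xi(k+N)\in\mathbb E.
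\end{aligned}
\end{equation}
The predicted pairs $z(j)=(x(j),u(j))$ are obtained by summing increments,
$z(j)=z(j-1)+([I\ \,0]\xi(j),\Delta u(j))$, and
$\Delta s(j)=f_s(z(j))-f_s(z(j-1))$. The first input of a minimiser is applied to
the plant. This is problem (17) of \cite{RAFB}.

\subsection{Terminal ingredients}

The design in \cite{RAFB} provides gains $K,\tilde K$, a matrix
$\Lambda=\diag(\lambda_1,\dots,\lambda_\nu)$ with $0\preceq\Lambda\prec I$, and a
box $\mathcal V\subseteq\R^\nu$ whose $i$-th side is an interval on which
$\sigma_i'\ge\lambda_i$. That side is all of $\R$ when $\lambda_i=0$. With
\[
F=[\tilde A\ \ 0]+\tilde BK,\qquad H=\tilde B_s+\tilde B\tilde K,\qquad
G=[\mathcal A+\mathcal BK\ \ \ \mathcal B_s+\mathcal B\tilde K],
\]
the design enforces the following conditions.
\begin{itemize}
\item[(T1)] $H^\top S_0+S_0H\prec2S_0$ for some $S_0\in\mathbb D_+$.
\item[(T2)] For some $S\in\mathbb D_+$,
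\begin{multline*}
\begin{bmatrix}
P-Q-K^\top RK&-F^\top S-K^\top R\tilde K\\
\star&(I-H)^\top S+S(I-H)-\tilde K^\top R\tilde K
\end{bmatrix}-G^\top PG\\
+\begin{bmatrix}F&H\\F&H-I\end{bmatrix}^{\!\top}
\begin{bmatrix}S\Lambda&0\\0&S\Lambda\end{bmatrix}
\begin{bmatrix}F&H-I\\F&H\end{bmatrix}\succeq0.
\end{multline*}
\item[(T3)] Every $z=(x,u)\in\R^n\times\R^m$ with $\Xi(z)\in\mathbb E$ satisfies
$f_v(z)\in\mathcal V$, $u\in\mathbb U$ and $Cx\in\mathbb Y$.
\end{itemize}
In \cite{RAFB}, (T1) is the constraint $U_{\mathrm Z,\mathrm c}\succ0$ of Step~3,
after congruence with $S_0=U_\mathrm c^{-1}$. Condition (T2) is the LMI of
Step~4-b, and (T3) is the constraint under which Step~5-b maximises
$\gamma$.\footnote{We read the formulas of \cite{RAFB} as its proofs use them:
$C_{\bar y}=[0\ \ {-I}]^\top$, $\bar b_\mathrm c=(b_\mathrm c,b_\mathrm c)$, and
$U_{\mathrm Z,\mathrm c}$ is symmetric. In Step~5-b, $M,L$ stand for
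$C_\xi,C_{\bar y}$, and the box is that of $\Lambda_\mathrm f$.}
Thus no condition has been added.

For any $(\xi,w)$, put $\delta=K\xi+\tilde Kw$, $d=F\xi+Hw$ and
$\eta=\mathcal A\xi+\mathcal B\delta+\mathcal B_sw$. As quadratic forms in
$(\xi,w)$, the three terms of (T2) are $V(\xi)-\ell(\xi,\delta)-2w^\top S(d-w)$,
$-V(\eta)$ and $2(\Lambda d)^\top S(d-w)$. Therefore (T2) says that
\begin{equation}\label{eq:scalar}
V(\eta)+\ell(\xi,\delta)+2(w-\Lambda d)^\top S(d-w)\le V(\xi).
\end{equation}

\begin{lemma}\label{lem:terminal}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:loop} and conditions (T1)--(T3) hold.
If $z=(x,u)$ and $\xi=\Xi(z)\in\mathbb E$, there is $\delta\in\R^m$ such that
$z^+=(f(z),u+\delta)$ satisfies
\[
V(\Xi(z^+))+\ell(\xi,\delta)\le V(\xi).
\]
\end{lemma}

The increment found in the proof is $\delta=K\xi+\tilde K(f_s(z^+)-f_s(z))$, the
auxiliary law of \cite{RAFB}. Note that $\Xi$ is never inverted. The bijectivity
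claimed in \cite[Proposition~1]{RAFB} can in fact fail: the plant
$x(k+1)=\tanh u(k)$, $y=x$, meets Assumptions~3 and~4 there, but the second
component of its $\Xi$ is bounded.

\subsection{Main result}

\begin{theorem}\label{th:main}
Consider the plant \eqref{eq:plant}, with $x(0)=f(z(-1))$. Let
Assumptions~\ref{ass:sets}--\ref{ass:loop} and conditions (T1)--(T3) hold, and let
\eqref{eq:ocp} be feasible at $k=0$. Then \eqref{eq:ocp} has a minimiser at every
$k\ge0$. For any choice of minimisers, the closed loop satisfies
$(u(k),y(k))\in\mathbb U\times\mathbb Y$ for all $k\ge0$, and $\xi(k)\to0$. In
particular, $y(k)\to\bar y$.
\end{theorem}

Theorem~\ref{th:main} contains \cite[Theorem~2]{RAFB}, with the same controller,
the same terminal set and the same set of admissible initial conditions.

\section{Conclusions}\label{sec:conclusions}

The guarantees of the velocity form controller of \cite{RAFB} follow from the
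convexity of the terminal set and the intermediate value theorem. The proof needs
neither a steady state nor a change of coordinates. It does not address when the
design conditions can be met, the state observer of \cite{RAFB}, or model--plant
mismatch, which are also outside the original theorem.

\appendix
\section{Proof of the main results}

\noindent\textbf{Proof of Lemma~\ref{lem:loop}.}
Let $g(s)=s-\sigma(a+Hs)$. Since $\sigma$ is bounded, $\norm{g(s)}^2\to\infty$ as
$\norm s\to\infty$, so $\norm g^2$ has a minimiser $s$. There
$(I-D\sigma(a+Hs)H)^\top g(s)=0$, and $H\in\mathbb B$ gives $g(s)=0$. By
\eqref{eq:slope}, two solutions satisfy $s'-s=\Theta H(s'-s)$ with
$0\prec\Theta\preceq I$ diagonal, so they coincide. If $a_j\to a$, the
corresponding solutions are bounded and each of their limit points solves the
equation for $a$. By uniqueness, they converge to that solution.
\hfill$\square$

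\medskip\noindent\textbf{Proof of Lemma~\ref{lem:terminal}.}
If $\xi=0$, then $f(z)=x$ and $\delta=0$ works. Let $\xi=(\Delta x,\epsilon)\ne0$,
$s=f_s(z)$ and $v=f_v(z)$. By (T3), $v\in\mathcal V$. We proceed in three steps:
\begin{itemize}
\item[1.] construct a path $z_t$ from $z$ to $z^+$;
\item[2.] obtain the decrease wherever $f_v(z_t)\in\mathcal V$;
\item[3.] show that this is the case along the whole path.
\end{itemize}

\noindent1. First, $H\in\mathbb B$. Indeed, if $w=\Theta Hw\ne0$ with
$0\prec\Theta\preceq I$ diagonal, then (T1) gives the contradiction
$w^\top S_0w\le w^\top S_0\Theta^{-1}w=w^\top S_0Hw<w^\top S_0w$. By
Lemma~\ref{lem:loop}, the equations
\[
s_t=\sigma(v_t),\qquad v_t=v+tF\xi+H(s_t-s)
\]
therefore have a unique solution, continuous in $t\in[0,1]$, and
$(s_0,v_0)=(s,v)$. With $\Theta_t=\Theta(v,v_t)$, define the continuous functions
\begin{align*}
w_t&=(I-\Theta_tH)^{-1}\Theta_tF\xi,&\delta_t&=K\xi+\tilde Kw_t,\\
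\eta_t&=\mathcal A\xi+\mathcal B\delta_t+\mathcal B_sw_t,&z_t&=z+t(\Delta x,\delta_t).
\end{align*}
By \eqref{eq:slope}, $s_t-s=\Theta_t(tF\xi+H(s_t-s))$, that is, $s_t=s+tw_t$.
Hence
\[
[\tilde A\ \ \tilde B]z_t+\tilde B_ss_t=v+t(F\xi+Hw_t)=v_t ,
\]
so $s_t$ solves the algebraic loop of the plant at $z_t$. Thus $f_s(z_t)=s_t$ and,
by \eqref{eq:identity},
\begin{equation}\label{eq:path}
f_v(z_t)=v_t,\qquad \Xi(z_t)=(1-t)\xi+t\eta_t.
\end{equation}

\noindent2. The vector $d_t=F\xi+Hw_t$ satisfies $w_t=\Theta_td_t$. For $w=w_t$,
the last term on the left of \eqref{eq:scalar} is therefore
$2d_t^\top(\Theta_t-\Lambda)S(I-\Theta_t)d_t$. If $v_t\in\mathcal V$, the segment
from $v$ to $v_t$ lies in $\mathcal V$, so $\Lambda\preceq\Theta_t\preceq I$ and
this term is nonnegative. Since $\xi\ne0$, we get
\begin{equation}\label{eq:decrease}
v_t\in\mathcal V\quad\Longrightarrow\quad
V(\eta_t)\le V(\xi)-\ell(\xi,\delta_t)<V(\xi).
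\end{equation}

\noindent3. By the convexity of $\mathbb E$, \eqref{eq:path} and (T3),
\begin{equation}\label{eq:box}
V(\eta_t)\le V(\xi)\quad\Longrightarrow\quad\Xi(z_t)\in\mathbb E
\quad\Longrightarrow\quad v_t\in\mathcal V.
\end{equation}
Together, \eqref{eq:box} and \eqref{eq:decrease} show that the continuous function
$t\mapsto V(\eta_t)$ never takes the value $V(\xi)$. It starts below that value,
because $v_0=v\in\mathcal V$. By the intermediate value theorem it stays below
it, so $v_t\in\mathcal V$ for all $t\in[0,1]$ by \eqref{eq:box}. At $t=1$ we have
$z_1=(f(z),u+\delta_1)$ and $\Xi(z_1)=\eta_1$, so \eqref{eq:decrease} is the claim
with $\delta=\delta_1$.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:main}.}
By induction on $j$, identity \eqref{eq:identity} with $t=1$ shows that the
predictions in \eqref{eq:ocp} follow the plant: $x(j)=f(z(j-1))$ and
$\xi(j)=\Xi(z(j-1))$. They are continuous in the input increments, so the
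feasible set is closed. The cost is continuous, and coercive because $R\succ0$.
Hence \eqref{eq:ocp} has a minimiser whenever it is feasible. Call the optimal
cost $J^*(k)$.

Take the optimal prediction at time $k$. Since $\Xi(z(k+N-1))\in\mathbb E$,
Lemma~\ref{lem:terminal} extends it by an increment $\delta$ and a pair $z(k+N)$
with
\[
V(\Xi(z(k+N)))+\ell(\xi(k+N),\delta)\le V(\xi(k+N))\le\gamma .
\]
Thus $\Xi(z(k+N))\in\mathbb E$, and (T3) gives $u(k+N)\in\mathbb U$ and
$Cx(k+N)\in\mathbb Y$. Dropping the first increment and appending $\delta$
therefore yields a feasible sequence at time $k+1$, and
\[
J^*(k+1)\le J^*(k)-\ell(\xi(k),\Delta u(k)).
\]
By induction, \eqref{eq:ocp} has a minimiser at every $k\ge0$, and its constraints
for $j=k$ give $(u(k),y(k))\in\mathbb U\times\mathbb Y$. Summing the last
inequality gives $\sum_{k\ge0}\norm{\xi(k)}_Q^2\le J^*(0)$, so $\xi(k)\to0$.
\hfill$\square$

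\end{document}
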